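\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\def\R{\mathbb{R}}\def\C{\mathbb{C}}\def\Z{\mathbb{Z}}
\def\P{\mathbb{P}}\def\E{\mathbb{E}}
\def\0{\mathbf{0}}\def\1{\mathbf{1}}
\def\cP{\mathcal{P}}\def\cA{\mathcal{A}}\def\cB{\mathcal{B}}\def\cY{\mathcal{Y}}
\def\eps{\varepsilon}
\DeclareMathOperator{\re}{Re}\DeclareMathOperator{\Lip}{Lip}
\newtheorem{theo}{Theorem}\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}\newtheorem{cor}{Corollary}
\theoremstyle{definition}\newtheorem{Remark}{Remark}

\begin{document}
\title{On Categorical Time Series Models with Unit Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider logistic autoregressions whose latent process follows a linear recursion with
roots on the unit circle. Such a recursion never forgets its initial value, but the
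observations can stabilize it, and we give a sign condition under which they do. If the unit
roots are simple and are not roots of unity, the stationary solution is then unique and its
correlations decay faster than any power. No Diophantine condition is needed. Nevertheless,
all strong mixing coefficients of the observed series equal $1/4$, and in typical binary
models every finite stretch of observations is determined by the remaining ones. The main
tool is a multiscale coupling of the process with itself, which takes the place of
contraction.
\end{abstract}

\section{Introduction}

The subject of this article is the boundary of the stationarity region of logistic
autoregressions with a latent process. In the linear version of these models, the vector
$\lambda_t$ of conditional log-odds of a categorical observation $Y_t$ is regressed on its own
past and on past observations. \citet{FT}, improving on \citet{MF}, obtained a unique
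stationary solution, with geometrically $\phi$-mixing observations, when the characteristic
polynomial of the latent recursion has no root in the closed unit disc. The coefficients of the
lagged observations are unrestricted. For a causal ARMA model with independent noise, the root
condition cannot be relaxed. Here, however, the input of the recursion reacts to its output
and may damp it. So we ask whether stationary solutions survive when roots reach the unit
circle, whether they are unique, and how they mix.

The answer can be seen in the binary model
\begin{equation}\label{ex}
\lambda_t=d+2\cos(\varphi)\,\lambda_{t-1}-\lambda_{t-2}+b_1Y_{t-1}+b_2Y_{t-2},
\qquad 0<\varphi<\pi .
\end{equation}
A stationary solution exists if $b_2>0$ and does not exist if $b_2<0$. Let $b_2>0$. For
$\varphi\in\{\pi/3,\pi/2,2\pi/3\}$ there are uncountably many stationary solutions. For every
$\varphi$ such that $\varphi/\pi$ is irrational there is exactly one. Under this solution, a
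block of observations which starts at time $n$ and has length polynomial in $n$ is
asymptotically independent of the past. Yet $(Y_t)$ is not strongly mixing. If, for instance,
$2\cos\varphi=1/2$, it is even \emph{bilaterally deterministic}: for each $n$, the variables
$Y_t$ with $|t|>n$ determine the whole path. We prove such results for models of any order and
with any number of categories. Some degenerate cases remain open; they are listed in
Remarks \ref{left} and \ref{cyclo}.

Work subsequent to \citet{FT} has weakened many assumptions, but has kept some form of
contraction in the latent variable. \citet{Tr} includes covariates under the same root
condition. \citet{DN} and \citet{DNT} require contraction in the latent argument only, the
latter on average over a random environment. The stationary unit root found by \citet{LZ} for
softplus count models refers to the sum of the two autoregressive coefficients, and their
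uniqueness and mixing results assume that the latent coefficient has modulus less than one.
In all these settings, two latent paths fed with the same observations merge. In \eqref{ex}
their difference oscillates for ever.

In suitable coordinates, \eqref{ex} iterates two rotations of the plane which are chosen with
place-dependent probabilities. Its deterministic analogue is the bandpass sigma-delta
modulator; see \citet{ADF}. For constant probabilities, \citet{DH} prove local limit theorems
at superpolynomially small scales under a Diophantine condition, by studying values of integer
polynomials on the unit circle. Place-dependent probabilities have been studied mainly for a
translation of a torus and its inverse; see \citet{Si} and \citet{CG}. In that setting
\citet{CD} obtain superpolynomial mixing for Diophantine angles, while \citet{Cz} shows that
uniqueness can fail in higher dimension. Bilaterally deterministic processes with good
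one-sided mixing properties are known from the special constructions of \citet{OW} and
\citet{BDS}. Here the property arises in a standard parametric model.

Several tools are borrowed. We extract independent coin flips from the dynamics, in the spirit
of the Bernoulli part of \citet{Mc}. We obtain densities by freezing the transition
probabilities at each scale, as in \citet{DR}. We use couplings which bring two paths close
without making them meet, as in \citet{HMS}, and fluid limits as in \citet{Dai}. The new step
is Proposition \ref{scales}, which produces the coin flips at all scales.

Section \ref{s2} introduces the model and develops the coupling. Section \ref{s3} contains the
main result, Theorem \ref{main}, which assumes a tightness condition. In Section \ref{s4} this
condition is derived from the coefficients, for binary models in Theorem \ref{binary} and for
multinomial models in Corollary \ref{multi}.

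\section{Logistic autoregressions with unit roots}\label{s2}

\subsection{The model and its state vector}

We code $N\geq2$ categories by $E=\{e_1,\ldots,e_{N-1},\0\}\subset\R^{N-1}$, where the $e_k$
form the canonical basis. The model is
\begin{equation}\label{model}
\P(Y_t=y\mid\mathcal F_{t-1})=\frac{e^{\langle y,\lambda_t\rangle}}
{\sum_{y'\in E}e^{\langle y',\lambda_t\rangle}},\qquad
\lambda_t=d+\sum_{i=1}^p\left(A_i\lambda_{t-i}+B_iY_{t-i}\right),
\end{equation}
where $\mathcal F_{t-1}=\sigma(\lambda_k,Y_{k-1}:k\leq t)$. Unequal orders are covered by taking
some matrices equal to zero. A \emph{stationary solution} is a strictly stationary process
$((Y_t,\lambda_t))_{t\in\Z}$ satisfying \eqref{model}, and uniqueness refers to its law. Put
\[
\cA(z)=I-\sum_{i=1}^pA_iz^i,\qquad \cB(z)=\sum_{i=1}^pB_iz^i,\qquad \cP(z)=\det\cA(z).
\]
Let $X_t\in\R^D$, $D=(N-1)p$, be the vector with blocks $X_t^{(1)}=\lambda_t$ and
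\[
X_t^{(i)}=\sum_{k=i}^p\left(A_k\lambda_{t+i-1-k}+B_kY_{t+i-1-k}\right),\qquad 2\le i\le p.
\]
With $X^{(p+1)}_t=0$, we have
$X^{(i)}_{t+1}=A_iX^{(1)}_t+X^{(i+1)}_t+B_iY_t+d\,1_{\{i=1\}}$. We write this as
\[
X_{t+1}=G_{Y_t}X_t,\qquad G_yx=Ax+b(y),\qquad \lambda_t=\Lambda X_t .
\]
Stationary solutions correspond bijectively to invariant laws of the Markov chain $(X_t)$.
The companion matrix $A$ satisfies
\begin{equation}\label{transfer}
\det(I-zA)=\cP(z),\qquad \Lambda(I-zA)^{-1}=\cA(z)^{-1}\left(I,zI,\ldots,z^{p-1}I\right).
\end{equation}
A \emph{unit root} is a root $z$ of $\cP$ with $|z|=1$. If it is simple, let $\Pi_z$ be the
spectral projector of $A$ for the eigenvalue $\bar z$, and set
\begin{equation}\label{residue}
\Gamma_z=\lim_{z'\to z}\left(z'/z-1\right)\cA(z')^{-1}\cB(z'),\quad\mbox{so that}\quad
\Gamma_zy=-z\Lambda\Pi_z\left(b(y)-b(\0)\right).
\end{equation}
Note that $\Lambda$ is injective on the range of $\Pi_z$, since on $\ker\Lambda$ the matrix $A$
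agrees with a nilpotent shift.

Let $\P_x$ be the law of the process started from $X_0=x$. The letters $C$ and $c$ denote
positive constants whose values may change. We use the following assumptions.
\begin{description}
\item[(A1)] $\cP$ has no root in the open unit disc. It has at least one unit root, and all its
unit roots are simple.
\item[(A2)] No unit root is a root of unity, and there is $e\in E$ such that $\Gamma_ze\neq0$
for every unit root $z$.
\item[(A3)] There is $\tau\geq1$ such that $\P_x(|X_t|>R)\leq Ce^{-cR}$ for all $x$, all $R>0$
and all $t\geq\tau|x|$.
\end{description}
Up to the values of its constants, (A3) does not depend on the choice of the origin or of the
norm. The chain is Feller, so (A3) yields an invariant law by the Krylov--Bogolyubov argument.
It also shows that every invariant law $\pi$ satisfies $\pi(|x|>R)\leq Ce^{-cR}$.

Under (A1) we choose Euclidean coordinates $x=(u,s)=(u(x),s(x))$ in which $Ax=(Uu,Ss)$, with
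$U$ orthogonal and $\|S\|<1$. For a word $w=y_0\cdots y_{n-1}\in E^n$, let
$G_w=G_{y_{n-1}}\circ\cdots\circ G_{y_0}$ and $p_w(x)=\P_x(Y_0\cdots Y_{n-1}=w)$. Denote by
$P_x^n$ the distribution $(p_w(x))_{w\in E^n}$. The functions $\log p_y$ are Lipschitz. Hence
there is $L$ such that, for all $n\geq1$ and $w\in E^n$,
\begin{gather}
|G_wx|\leq|x|+Ln,\qquad |s(G_wx)|\leq\|S\|^n|s|+L,\qquad p_w(x)\geq e^{-Ln(|x|+n)},\label{crude}\\
\left|\log p_w(x)-\log p_w(x')\right|\leq L\left(n|u-u'|+|s-s'|\right)\leq2Ln|x-x'|.\label{lip}
\end{gather}

Until the end of Section \ref{s3} we assume (A1)--(A3) and normalize further. We take
$u\in\C^m$ and $Uu=\zeta u$, where $\zeta=(\zeta_1,\ldots,\zeta_m)$ and products in $\C^m$ are
coordinatewise. The $2m$ numbers $\zeta_j,\bar\zeta_j$ are the unit roots. We put the origin at
the fixed point of $G_\0$, so that $b(\0)=0$ and $\lambda_t$ is affine in $X_t$. By (A2) and
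\eqref{residue}, we may scale the coordinates so that $u(b(e))=\1=(1,\ldots,1)$.

\subsection{Two auxiliary results}

Words of length $n$ in the letters $\0$ and $e$ lead from $u$ to any point of
$\zeta^nu+\Sigma_n$, where
\[
\Sigma_n=\Big\{\sum_{t=0}^{n-1}\omega_t\zeta^t:\ \omega_t\in\{0,1\}\Big\}.
\]
The first lemma is proved by successive refinement, as in the Solovay--Kitaev algorithm.

\begin{lem}\label{dense}
Let $a,R\geq1$. If $n$ is large enough, every $v\in\C^m$ with $|v|\leq R$ is within distance
$n^{-a}$ of $\Sigma_n$.
\end{lem}

\begin{proof}
Let $H$ be the closure of $\{\zeta^t:t\geq0\}$, a compact subgroup of the torus. Each coordinate
maps $H$ onto the unit circle, so the Lie algebra of $H$ contains a vector $h$ with no zero
coordinate. A nonzero real polynomial of degree less than $2m$ cannot vanish at all the
$\zeta_j$. Hence the vectors $\zeta^th$, $0\leq t<2m$, form a real basis of $\C^m$. Apply the
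inverse function theorem to $(r_t)\mapsto\sum_{t<2m}\zeta^t\exp(r_th)$. The sums of $2m$ elements
of $H$ then cover a ball, and therefore also its images under all the $\zeta^t$. Add up the
first $k$ of these images, with $k$ large. Since $\sum_{t<k}\zeta^t$ is bounded in $k$, we obtain
an integer $K$ such that every $z\in\C^m$ with $|z|_\infty\leq R$ is a sum of $K$ elements of $H$.

Define $\eps$ by $3\eps=(2K)^{-a-1}$. Choose $\ell$ such that any $\ell$ consecutive powers of
$\zeta$ are $\eps/K$-dense in $H$. We claim that
\begin{equation}\label{star}
n\geq\ell,\ v\in\Sigma_n,\ |z|_\infty\leq R\quad\Longrightarrow\quad
z'v\in\Sigma_{2Kn}\ \mbox{ for some $z'$ with }|z'-z|_\infty\leq\eps.
\end{equation}
Indeed, take $z'=\sum_{i=1}^K\zeta^{t_i}$ with suitable $t_i\in[(2i-2)n,(2i-1)n)$. The terms
$\zeta^{t_i}v$ then use disjoint sets of exponents.

Let $n_k=(2K)^k\ell$ and $v_0=\1$. Using \eqref{star} with $z=2\eps\1$, we find
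$v_k\in\Sigma_{n_k}$ such that every coordinate of $v_{k+1}/v_k$ has modulus in $[\eps,3\eps]$.
The sets $D_k=\{zv_k:|z|_\infty\leq R\}$ are invariant under multiplication by $\zeta^{\pm1}$,
and \eqref{star} gives $D_k\subset\Sigma_{n_{k+1}}+D_{k+1}$. Since
$\Sigma_n+\zeta^n\Sigma_{n'}=\Sigma_{n+n'}$, induction yields
\[
D_0\subset\Sigma_{n_1+\cdots+n_k}+D_k\subset\Sigma_{2n_k}+D_k .
\]
The radius of $D_k$ is $O(n_k^{-a-1})$, and $\Sigma_n$ increases with $n$. The lemma follows.
\end{proof}

\begin{lem}\label{pigeon}
Let $V$ be a random variable with finitely many values, and let $Z$ be an $\R^D$-valued map with
$|Z(V)|\leq R$. For $0<r\leq R$ there is $V'$, with the same law as $V$, such that
$\eta=Z(V')-Z(V)$ satisfies $|\eta|\leq r$ and, for all $j$ and all $\sigma\geq0$,
\[
\P\left(|u_j(\eta)|\leq\sigma\right)\leq(CR/r)^D\sup_{z\in\C}\P\left(|u_j(Z(V))-z|\leq\sigma\right).
\]
\end{lem}

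\begin{proof}
Cover the ball of radius $R$ by at most $(CR/r)^D$ disjoint cubes of diameter $r$. Let $V'$ be a
conditionally independent copy of $V$ given the cube $Q$ which contains $Z(V)$. Given $V$, the
probability that $|u_j(\eta)|\leq\sigma$ is at most the supremum divided by the probability of
$Q$. Take expectations.
\end{proof}

\subsection{Coupling the process with itself}

The \emph{displacement} of two words $w,w'$ of equal length is $G_{w'}x-G_wx$, which does not
depend on $x$. A probability distribution $\mu$ on $\R^D$ is \emph{$n$-admissible} if, for every
$x$ with $|x|\leq\sqrt n$, there are two random words, each with law $P_x^n$, whose displacement
has law $\mu$. It is essential that $\mu$ is the same for all these $x$. We say that $\mu$ has
\emph{type} $(n,\theta,\sigma,\rho)$ if it is $n$-admissible and
\[
\mu\left(|\eta|\leq\rho\right)=1,\qquad \mu\big(\min_j|u_j(\eta)|\geq\sigma\big)\geq\theta .
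\]

\begin{Remark}\label{complete}
Suppose that for every $|x|\leq\sqrt n$ we have two random words with a common law $Q_x$, where
$\vartheta Q_x\leq P_x^n$, and that the law $\mu$ of their displacement does not depend on $x$.
Then $\vartheta\mu+(1-\vartheta)\delta_0$ is $n$-admissible. It suffices to put the remaining
mass $P^n_x-\vartheta Q_x$ on pairs of identical words.
\end{Remark}

We first construct a nondegenerate displacement whose size is much smaller than its probability.

\begin{lem}\label{first}
There is $c>0$ such that, for every large $n$, some distribution has type
$(n,e^{-n^{1/3}},\sigma,e^{-cn})$ with $\sigma=\sigma(n)>0$.
\end{lem}

\begin{proof}
Fix $j$, and consider the field generated by $\zeta_j$, the numbers $u_j(b(y))$ and their
conjugates. In a finitely generated field, a nonzero element which is not a root of unity has
absolute value different from $1$ for some absolute value $|\cdot|_*$
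\citep[Lemma 4.1]{Tits}. Composing with complex conjugation if necessary, we may assume that
$|\zeta_j|_*>1$. Hence, for $\ell$ large enough, no finite sum of the form
\[
1+\sum_{t\geq\ell}\zeta_j^{-t}\,u_j\left(b(y_t)-b(y_t')\right)
\]
vanishes. Fix $\ell$ with this property for all $j$. Consider two words of equal length which
have a common beginning, followed by $e\0^{\ell-1}$ in one word and by $\0^\ell$ in the other.
Whatever the later letters are, no coordinate $u_j$ of their displacement is zero.

Choose $R_0$ such that the bound in (A3) is at most $1/4$ for $R=R_0$. Let
$k=\lfloor n/(2\ell)\rfloor$, and let $\Omega$ be the event that $|X_{i\ell}|\leq R_0$ for at
least half of the indices $0\leq i<k$. Markov's inequality gives $\P_0(\Omega)\geq1/2$. Fix
$z\in\C$. At each time $i\ell$, at least one of the two continuations above rules out the event
$u_j(X_{k\ell})=z$. If $|X_{i\ell}|\leq R_0$, this continuation has conditional probability at
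least some $c_1>0$. Applying this at the first $\lceil k/2\rceil$ such times, we get
\[
\P_0\left(u_j(X_{k\ell})=z\mid\Omega\right)\leq2(1-c_1)^{k/2}.
\]
Now use Lemma \ref{pigeon} with $R=Ln$, $r=e^{-cn}$ and $\sigma=0$, where $c$ is small. We obtain
two words $V,V'$ with law $P_0^{k\ell}(\cdot\mid\Omega)$ whose displacement has norm at most
$e^{-cn}$ and, with probability at least $1/2$, has no zero coordinate $u_j$. These coordinates
take finitely many values. Let $\sigma$ be the smallest nonzero modulus among them.

It remains to reach a neighbourhood of the origin from an arbitrary $x$ with $|x|\leq\sqrt n$.
Let $h=\lceil n^{1/8}\rceil$. Run the chain for $n-k\ell-h\geq\tau\sqrt n$ steps, conditioned on
ending in the ball of radius $R_0$. By Lemma \ref{dense}, we can append a word of length $h$ after
which $|u|\leq1/n$, while $|s|\leq R_0+L$. Finally append $V$ or $V'$, drawn independently of
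what precedes. The two resulting words have the displacement of $V,V'$. By \eqref{crude} and
\eqref{lip}, their common law is at most $e^{Ch^2}P_x^n$. Since $h^2=o(n^{1/3})$,
Remark \ref{complete} completes the proof.
\end{proof}

Next we insert many independent displacements into one trajectory. Fix an integer
$\kappa\geq2+\tau(L+1)$. For given $n$, let $I_i$ be the set of the $n$ consecutive integers
starting at $(i-1)\kappa n$.

\begin{lem}\label{insert}
Let $n$ be large, and let $\mu$ be $n$-admissible with support in $\{|\eta|\leq\rho\}$. Let
$t_i\in I_i$ for $1\leq i\leq K$, and let $T\geq\kappa Kn+\tau|x|$. There are random words
$W(\omega)\in E^T$, indexed by $\omega\in\{0,1\}^K$, and independent vectors
$\eta_1,\ldots,\eta_K$ with law $\mu$, such that for every $\omega$ and every $w\in E^T$
\[
G_{W(\omega)}x=G_{W(0)}x+\sum_{i=1}^K\omega_iA^{t_i}\eta_i,\qquad
(1-\delta)\,\P\left(W(\omega)=w\right)\leq p_w(x),
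\]
where $\delta=CK\big(T\rho+e^{-c\sqrt n}\big)$.
\end{lem}

\begin{proof}
Let block $i$ consist of the $n$ positions which precede the last $t_i$ positions. The earliest
block is preceded by a gap of length at least $\tau|x|$. Consecutive blocks are separated by gaps
of length at least $\tau(L+1)n$. We fill gaps and blocks in chronological order, and denote by
$x'$ the state reached so far by $W(0)$.

In a gap, all the words receive the same letters. These are drawn from $\P_{x'}$ and, except in
the final gap, are conditioned on ending in the ball of radius $\sqrt n$. After a block we have
$|x'|\leq(L+1)n$. So by (A3) each conditioning event has probability at least
$1-Ce^{-c\sqrt n}$. In block $i$, we draw the pair of words given by admissibility at $x'$, and
call its displacement $\eta_i$. The word $W(\omega)$ receives the first member of the pair if
$\omega_i=0$, and the second otherwise. Given all previous draws, $\eta_i$ has law $\mu$. This
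proves independence, and the formula for $G_{W(\omega)}x$ holds because the maps are affine.

At the start of any gap or block, the state of $W(\omega)$ is within $K\rho$ of $x'$. Multiplying
the conditional probabilities of the successive pieces and using \eqref{lip}, we get
\[
\P\left(W(\omega)=w\right)\leq e^{2LTK\rho}\big(1-Ce^{-c\sqrt n}\big)^{-K}p_w(x).\qedhere
\]
\end{proof}

Lemma \ref{first} gives no control of $\sigma(n)$. We therefore use it only once, and reach the
other scales by induction.

\begin{prop}\label{scales}
There are $a_0\geq11$ and an increasing geometric sequence of integers $(n_k)_{k\geq1}$ such
that, for each $k$, some distribution has type $(n_k,1/8,n_k^{-a_0},n_k^{-11})$.
\end{prop}

\begin{proof}
Fix an integer $M\geq(32\kappa)^{11}$ such that $m(CM^{13})^D2^{-M}\leq1/2$, where $C$ is the
constant of Lemma \ref{pigeon}. Let $\eps=1/(8m3^M)$. Suppose that $\mu$ has type
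$(n,\theta,\sigma,\rho)$, with $\sigma>0$ and $n$ large. Put $K=\lceil2M/\theta\rceil$ and
$T=2\kappa Kn$, and suppose that $\delta\leq1/2$ in Lemma \ref{insert}. We claim that
\begin{equation}\label{step}
\mbox{some distribution has type }\ (T,\,1/8,\,\eps\sigma,\,M^{-12}\rho).
\end{equation}

We begin by choosing the times $t_i$. Let $\eta_1,\ldots,\eta_K$ be independent with law $\mu$.
By Chebyshev's inequality, with probability at least $3/4$ there are $M$ or more indices $i$ with
$\min_j|u_j(\eta_i)|\geq\sigma$. Let $J$ consist of the first $M$ of them. Denote by $\Omega$ the
event that $J$ exists and that
\begin{equation}\label{sep}
\Big|\sum_{i\in J}q_i\,\zeta_j^{t_i}u_j(\eta_i)\Big|>2\eps\sigma\quad
\mbox{for all $j$ and all nonzero }q\in\{-1,0,1\}^J .
\end{equation}
For the moment, let the $t_i$ be uniform on $I_i$, independent of each other and of the $\eta$'s.
Fix $j$, $q$ and an index $i$ with $q_i\neq0$, and condition on everything except $t_i$. The
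inequality fails only if $\zeta_j^{t_i}$ lies in a given disc of radius $2\eps$. Such a disc
covers a fraction at most $\eps$ of the unit circle. By uniform equidistribution of an irrational
rotation, the failure has probability at most $2\eps$ once $n$ exceeds a threshold depending only
on $\eps$ and $\zeta$. Thus $\P(\Omega)\geq3/4-2\eps m3^M=1/2$. Fix deterministic times for which
$\P(\Omega)\geq1/2$.

Let $|x|\leq\sqrt T$, and apply Lemma \ref{insert} with these times. Conditionally on all the
variables constructed there, draw $\omega$ and $\omega'$, each uniform on $\{0,1\}^K$, as follows.
Outside $\Omega$, take $\omega'=\omega$. On $\Omega$, take $\omega_i'=\omega_i$ for $i\notin J$,
and couple the coordinates in $J$ by Lemma \ref{pigeon}, applied to
$Z=\sum_{i\in J}\omega_iA^{t_i}\eta_i$ with $R=M\rho$ and $r=M^{-12}\rho$. By \eqref{sep}, a disc
of radius $\eps\sigma$ contains at most one of the $2^M$ values of $u_j(Z)$. So the displacement
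\[
\eta=\sum_i(\omega_i'-\omega_i)A^{t_i}\eta_i
\]
of $W(\omega),W(\omega')$ satisfies $|\eta|\leq M^{-12}\rho$, and
$\min_j|u_j(\eta)|\geq\eps\sigma$ with probability at least $1/4$. The coupling of
$\omega,\omega'$ involves only the $\eta_i$, so the law of $\eta$ does not depend on $x$. Each of
$\omega$ and $\omega'$, taken separately, is independent of the family $W(\cdot)$. Hence
$W(\omega)$ and $W(\omega')$ have the same law, which is at most $2P^T_x$. Now \eqref{step}
follows from Remark \ref{complete}.

Start from Lemma \ref{first} with a large $n=n_0$. Then $K\leq3Me^{n_0^{1/3}}$ and
$\rho=e^{-cn_0}$, so that $\delta\leq1/2$ and $\rho\leq T^{-11}$. By \eqref{step} we obtain the
type $(n_1,1/8,\eps\sigma,n_1^{-11})$, with $n_1=T$ and $\sigma=\sigma(n_0)$. In all later steps
$K=16M$ and $n_{k+1}=32\kappa Mn_k$. We have $\delta\leq C_Mn_k^{-10}\leq1/2$ and
$M^{-12}n_k^{-11}\leq n_{k+1}^{-11}$. Induction gives the types
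$(n_k,1/8,\eps^k\sigma,n_k^{-11})$. Finally, $\eps^k\sigma\geq n_k^{-a_0}$ for all $k\geq1$ if
$a_0$ is large.
\end{proof}

\subsection{A smoothing estimate}

Let $\nu_{x,t}$ be the law of $u(X_t)$ under $\P_x$. It has finite support, but we show that it
is regular down to superpolynomially small scales. Identify $\C^m$ with $\R^{2m}$, and write
$\hat g(\xi)=\int e^{-2\pi i\langle\xi,v\rangle}g(v)\,dv$. Fix a real Schwartz function $g$ such
that $\hat g(\xi)=1$ for $|\xi|\leq1$ and $\hat g(\xi)=0$ for $|\xi|\geq2$. Put
$g_l=2^{2ml}g(2^l\cdot)$ and $\psi_l=g_l-g_{l-1}$. The norms $\|\psi_l\|_1$ are bounded, and
$\hat\psi_l$ is supported in $\{2^{l-1}\leq|\xi|\leq2^{l+1}\}$.

\begin{prop}\label{smooth}
For $0<\eps\leq1/(2a_0)$ there is $C_\eps$ such that
\[
\|\nu_{x,t}*\psi_l\|_1\leq C_\eps2^{-\eps l}\qquad
\mbox{whenever $l\geq1$ and }t\geq\tau|x|+2^{6\eps l}.
\]
\end{prop}

\begin{proof}
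We may assume that $l$ is large. Let $n$ be the largest $n_k$ not exceeding $2^{\eps l}$, so that
$n\geq c2^{\eps l}$, and let $\mu$ be given by Proposition \ref{scales}. By (A3) and the Markov
property at time $t-n^6$, it is enough to treat $t=n^6$ and $|x|\leq n$.

Apply Lemma \ref{insert} with $T=n^6$ and $K=n^4$, which gives $\delta\leq C/n$. This time we keep
the $t_i$ random, independent and uniform on $I_i$. Then all the $t_i$ and $\eta_i$ are
independent. Let $\omega$ be uniform and independent of the rest, and let $\nu^*$ be the
conditional law of $\sum_i\omega_i\zeta^{t_i}u(\eta_i)$ given the $t_i$ and $\eta_i$. This random
measure is carried by the unit ball. The law of $u(G_{W(\omega)}x)$ is a mixture of translates of
$\nu^*$. Using also $\int_{|v|>1}|\psi_l|\leq C2^{-l}$, the Cauchy--Schwarz inequality on the ball
of radius $2$, and Plancherel's identity, we obtain
\begin{equation}\label{planch}
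\|\nu_{x,t}*\psi_l\|_1\leq\frac Cn+\E\|\nu^**\psi_l\|_1
\leq\frac Cn+C2^{ml}\sup_{2^{l-1}\leq|\xi|\leq2^{l+1}}
\big(\E|\widehat{\nu^*}(\xi)|^2\big)^{1/2}.
\end{equation}
By independence,
\[
\E|\widehat{\nu^*}(\xi)|^2=\prod_{i=1}^K\E\cos^2\big(\pi\langle\xi,\zeta^{t_i}u(\eta_i)\rangle\big).
\]
Fix $\xi$ as in \eqref{planch}, an index $i$, and $\eta$ in the support of $\mu$ with
$\min_j|u_j(\eta)|\geq n^{-a_0}$. The real linear form
$\Phi(v)=\langle\xi,\zeta^{\min I_i}u(\eta)v\rangle$ has norm at least $n^{-a_0}2^{l-1}\geq1$ and
at most $2^{l+1}$. It therefore takes the value $1/2$ on the unit ball. By Lemma \ref{dense} with
$a=2/\eps$, it takes a value in $[1/4,3/4]$ on $\Sigma_n$. Hence one of the numbers
$\Phi(\zeta^t)$, $0\leq t<n$, is at distance at least $1/(4n)$ from $\Z$. The corresponding
squared cosine is at most $1-1/(4n^2)$. Each factor of the product is thus at most
$1-1/(32n^3)$, and the product is at most $e^{-n/32}$. The right side of \eqref{planch} is
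$O(1/n)$.
\end{proof}

\section{Uniqueness and dependence properties}\label{s3}

\subsection{A general result}

Write $\cY_{i,j}=\sigma(Y_t:i\leq t\leq j)$. For two $\sigma$-algebras $\mathcal G$ and
$\mathcal H$, the coefficients of strong mixing and of absolute regularity are
\[
\alpha(\mathcal G,\mathcal H)=\sup_{G\in\mathcal G,\,H\in\mathcal H}|\P(G\cap H)-\P(G)\P(H)|,
\qquad
\beta(\mathcal G,\mathcal H)=\E\sup_{H\in\mathcal H}|\P(H\mid\mathcal G)-\P(H)| .
\]
The largest possible value of $\alpha$ is $1/4$.

\begin{theo}\label{main}
Under (A1)--(A3), model \eqref{model} has a unique stationary solution, and this solution is
ergodic. Let $\pi$ be the law of its state $X_0$.
\begin{enumerate}
\item The vector $u(X_0)$ has a Lebesgue density. For every $a>0$, every Lipschitz function
$f:\R^D\to[0,1]$ and all $t\geq\max(1,2\tau|x|)$,
\begin{equation}\label{rate}
\left|\E_xf(X_t)-\pi(f)\right|\leq C_a(1+\Lip f)\,t^{-a}.
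\end{equation}
\item For every $a>0$ and all $n,k\geq1$, we have
$\beta(\cY_{-\infty,-1},\cY_{n,n+k})\leq C_a\,k\,n^{-a}$.
\item Up to null sets, $X_0$ is $\cY_{-\infty,-1}$-measurable and $u(X_0)$ is also
$\cY_{0,\infty}$-measurable. For every unit root $z$ and every $n\geq1$, the sum
$\sum_{t=0}^{n-1}z^t\,\Gamma_zY_t$ is almost surely a function of the observations at times
outside $\{0,\ldots,n-1\}$.
\item For every $n\geq0$, we have $\alpha(\cY_{-\infty,-1},\cY_{n,\infty})=1/4$.
\end{enumerate}
\end{theo}

\begin{proof}
1. Let $\pi$ be any invariant law and $\nu$ its image under $u$. Integrate the bound of
Proposition \ref{smooth} with respect to $\pi$, and let $t\to\infty$. This gives
$\sum_l\|\nu*\psi_l\|_1<\infty$. So $\nu*g_l$ converges in $L^1$, and $\nu$ has a density.

Fix $a\geq1$. We claim that there is $c_0>0$ such that, for large $n$ and $|x|,|x'|\leq\sqrt n$,
the chains started from $x$ and $x'$ can be coupled with
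\begin{equation}\label{close}
\P\left(|X_{2n}-X'_{2n}|\leq3n^{-a}\right)\geq c_0 .
\end{equation}
Let $\chi_r$ be the uniform density on the ball of radius $r=n^{-a}$ in $\C^m$, and put
$q_{x,n}=\nu_{x,n}*\chi_r$. Take $\eps=\min\{1/(2a_0),1/(24a)\}$. If $2^l\leq r^{-2}$, then
$2^{6\eps l}\leq\sqrt n$, and Proposition \ref{smooth} gives
$\|q_{x,n}*\psi_l\|_1\leq C2^{-\eps l}$. If $2^l>r^{-2}$, the same bound holds, because
$\int\psi_l=0$ implies $\|\chi_r*\psi_l\|_1\leq C2^{-l}/r\leq C2^{-l/2}$. Thus
$q_{x,n}*g_l\to q_{x,n}$ in $L^1$ as $l\to\infty$, uniformly over large $n$ and $|x|\leq\sqrt n$.
These densities are also tight, by (A3). By the Kolmogorov--Riesz theorem they lie in a set
$\mathcal K$ of probability densities which is compact in $L^1$.

The overlap $\int\min\{q(v),q'(v-h)\}\,dv$ is continuous in
$(q,q',h)\in\mathcal K^2\times\C^m$. For each pair $(q,q')$ it is positive for some $h$. The sets
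$\zeta^{-k}\Sigma_k$ increase with $k$, and their union is dense by Lemma \ref{dense}. By
compactness, there are $k$ and $c_1>0$ such that every pair in $\mathcal K^2$ has overlap at
least $c_1$ for some $h\in\zeta^{-k}\Sigma_k$. Choose such an $h$ for $(q_{x,n},q_{x',n})$. By
(A3) there is a constant $R_1$ such that the first $n$ steps can be coupled to give
\[
|u(X_n)-u(X_n')-h|\leq2r,\qquad |X_n|\leq R_1,\qquad|X'_n|\leq R_1
\]
with probability at least $c_1/2$. On this event, with conditional probability bounded below, the
first chain next reads $\0^k$ and the second reads a word $w\in E^k$ with $u(G_w0)=\zeta^kh$. The
$u$-components are then within $2r$ of each other, and the $s$-components are bounded. Since
$nr\leq1$, \eqref{lip} shows that the following $n-k$ letters can be made equal with probability
bounded below. The final distance is then at most $2r+C\|S\|^{n-k}\leq3r$. This proves
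\eqref{close}.

Let $f_i(x)=\E_xf(X_{2ni})$, and let $\Delta_i$ be the oscillation of $f_i$ on the ball of radius
$\sqrt n$. The maps $G_w$ do not increase distances, so \eqref{lip} gives
$\Lip f_i\leq\Lip f+4Lni$. From \eqref{close} and (A3),
\[
\Delta_{i+1}\leq(1-c_0)\Delta_i+3n^{-a}\Lip f_i+Ce^{-c\sqrt n}.
\]
Hence $\Delta_n\leq C(1+\Lip f)n^{2-a}$. For large $t\geq2\tau|x|$, take
$n=\lfloor\sqrt t/2\rfloor$. By (A3), both $\E_xf(X_t)=\E_xf_n(X_{t-2n^2})$ and $\pi(f)=\pi(f_n)$
are within $\Delta_n+Ce^{-c\sqrt n}$ of $f_n(0)$. As $a$ is arbitrary, \eqref{rate} follows. It
holds for every invariant law $\pi$. So the invariant law is unique, and hence ergodic.

\medskip\noindent
2. For $H\subset E^{k+1}$, the function $f(x)=\P_x(Y_0\cdots Y_k\in H)$ has Lipschitz constant at
most $2L(k+1)$. Apply \eqref{rate} with $t=n$ and $x=X_0$, and use
$\pi(2\tau|x|>n)\leq Ce^{-cn}$.

\medskip\noindent
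3. By stationarity, $s(X_t)=\sum_{k\geq1}S^{k-1}s(b(Y_{t-k}))$. Let $\mathbb T$ be either
$\{t<0\}$ or $\{t\geq0\}$. Let $X'$ be a conditionally independent copy of the process $X$ given
$(Y_t)_{t\in\mathbb T}$, and put $v=u(X_0-X_0')$. The measurability assertions follow if $v=0$
almost surely.

For $t\in\mathbb T$ we have $u(X_t-X'_t)=\zeta^tv$, and $s(X_t-X_t')\to0$ as $|t|\to\infty$.
Therefore
\[
\lambda_t-\lambda_t'=r_t+o(1),\qquad r_t=\sum_{j=1}^m\re\big(\zeta_j^tv_j\,\mathsf a_j\big),
\]
with deterministic vectors $\mathsf a_j\in\C^{N-1}$. These vectors are nonzero by the observation
after \eqref{residue}.

Let $F$ be the gradient of $\lambda\mapsto\log\sum_{y\in E}e^{\langle y,\lambda\rangle}$. The
vectors $Y_t-F(\lambda_t)$ are bounded martingale differences, hence orthogonal. By the strong law
for bounded orthogonal sequences, the Ces\`aro means of $\zeta_j^t(Y_t-F(\lambda_t))$ along
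$\mathbb T$ tend to zero almost surely. The same is true with $\lambda'_t$ in place of
$\lambda_t$. On subtracting, we find that the Ces\`aro means of
\[
\left\langle F(\lambda_t)-F(\lambda_t'),\,\lambda_t-\lambda_t'\right\rangle
\]
tend to zero. The Jacobian of $F$ is positive definite. So these terms are nonnegative, and they
are at least $c_R|\lambda_t-\lambda'_t|^2$, with $c_R>0$, when $|\lambda_t|,|\lambda_t'|\leq R$.
By the ergodic theorem, the upper density of the other times tends to zero as $R\to\infty$. Since
$(r_t)$ is bounded, its mean square $\frac12\sum_j|v_j|^2|\mathsf a_j|^2$ must vanish. Thus $v=0$.

It follows that the observations outside $\{0,\ldots,n-1\}$ determine $u(X_0)$ and $u(X_n)$. By
\eqref{residue}, the sum in the statement equals $\Lambda\Pi_z(X_0-z^nX_n)$, which is a function
of these two vectors.

\medskip\noindent
4. Put $\xi=\re(\zeta_1^nu_1(X_0))$ and $\xi'=\re u_1(X_n)$. By part 3, they are measurable with
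respect to $\cY_{-\infty,-1}$ and $\cY_{n,\infty}$ respectively. The difference $\xi'-\xi$ is a
function of $Y_0,\ldots,Y_{n-1}$, so it takes finitely many values. By Dirichlet's theorem, along
a sequence of integers $k\to\infty$ we have $k(\xi'-\xi)\to0$ modulo $1$. By part 1 and the
Riemann--Lebesgue lemma, $k\xi$ modulo $1$ converges in law to the uniform distribution. Hence the
probabilities of $\{k\xi\bmod1<1/2\}$, of $\{k\xi'\bmod1<1/2\}$ and of their intersection all tend
to $1/2$.
\end{proof}

\subsection{Some consequences}

Part 2 with $k=n^2$ shows that $(Y_t)$ is very weak Bernoulli. It is therefore isomorphic to an
i.i.d.\ sequence, and both of its one-sided tail $\sigma$-algebras are trivial; see \citet{Or}.
Part 2 also shows that, for a centred function of finitely many observations, the $L^2$ norms of
the $n$-step predictions are summable. The central limit theorem for such functions then follows
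from \citet{Go}. By part 4, it cannot be obtained from the strong mixing of $(Y_t)$, in contrast
with the contracting case of \citet{FT}.

Part 3 shows that $(\mathcal F_t)$ is the natural filtration of the observations, although running
the recursion from a wrong initial value never recovers $\lambda_t$. Its last assertion is a form
of rigidity in the sense of \citet{GP}. Finally, the proofs of parts 1 and 2 use the logistic link
only through \eqref{crude} and \eqref{lip}. They remain valid for any place-dependent
probabilities with Lipschitz logarithms.

\section{Existence of stationary solutions}\label{s4}

\subsection{A general criterion}

In this subsection we assume only (A1), so roots of unity are allowed. Call a trajectory
$x_{t+1}=G_{y_t}x_t$, $0\leq t<n$, \emph{$\eps$-likely} if $p_{y_t}(x_t)\geq e^{-\eps n}$ for all
$t<n$. From any starting point, the chain fails to be $\eps$-likely with probability at most
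$Nne^{-\eps n}$. Consider a sequence of such trajectories with $n\to\infty$, $\eps\to0$ and
$|x_0|=O(n)$. The increments of $U^{-t}u(x_t)$ are bounded. So the functions
\[
r\longmapsto n^{-1}U^{-\lfloor nr\rfloor}u(x_{\lfloor nr\rfloor}),\qquad0\leq r\leq1,
\]
have a subsequence which converges uniformly to a Lipschitz function $v$. We call any such $v$ a
\emph{limit path}.

\begin{prop}\label{fluid}
Let $V$ be a $U$-invariant, convex, positively homogeneous function of $u$ which is positive for
$u\neq0$, and let $c_0>0$.
\begin{enumerate}
\item If every limit path satisfies $(V\circ v)'\leq-c_0$ almost everywhere on $\{v\neq0\}$, then
(A3) holds.
\item If every limit path satisfies $(V\circ v)'\geq c_0$ almost everywhere on $\{v\neq0\}$, and
$u(b(y))$ is not constant in $y$, then there is no stationary solution.
\end{enumerate}
\end{prop}

\begin{proof}
1. There is $\tau_0\geq1$ such that every limit path with $|v(0)|\leq1/\tau_0$ has $v(1)=0$. By
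compactness and \eqref{crude}, there is $\eps>0$ such that, for large $n$, every $\eps$-likely
trajectory with $|x_0|\leq n/\tau_0$ has $|x_n|\leq n/(4\tau_0)$. Hence
\[
\P_x\left(|X_n|>n/(4\tau_0)\right)\leq Ce^{-cn}\qquad\mbox{for }|x|\leq n/\tau_0 .
\]
Let $t\geq2\tau_0|x|$, $R\geq2$ and $t_k=\lfloor2^{-k}t\rfloor$. If $t_k\geq2$, then
$n=t_k-t_{k+1}$ lies between $t_k/2$ and $2t_{k+1}$. So the inequality
$|X_{t-t_k}|\leq t_k/(2\tau_0)$, which is true for $k=0$, passes from $k$ to $k+1$ except with
probability $Ce^{-ct_k}$. Stop at the first $k$ with $t_k\leq R$, and use \eqref{crude} for the
remaining steps. Then $|X_t|\leq(L+1)R$ except with probability $Ce^{-cR}$.

\medskip\noindent
2. A stationary solution satisfies $|s(X_t)|\leq L$, so we consider only such states. A limit path
with $V(v(0))=1$ has $V(v(r))\geq1+c_0r$. Hence there is $\eps>0$ with the following property. If
$n=\lfloor V(u(x_0))\rfloor$ is large, every $\eps$-likely trajectory of length $n$ keeps
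$V(u(x_t))\geq n/2$ and ends with $\lfloor V(u(x_n))\rfloor\geq(1+c_0/2)n$. Iterate, and sum the
failure probabilities. This shows that $\P_x(|X_t|\to\infty)\geq1/2$ when $|u(x)|$ is large. Such
states can be reached from any $x$, because the variance of $u(G_wx)$, for $w$ uniform on $E^n$,
grows linearly in $n$. So $|X_t|\to\infty$ with positive probability, which contradicts
stationarity.
\end{proof}

\subsection{Application to binary time series}

Let $N=2$, so that $E=\{0,1\}$. At a simple unit root, $\Gamma_z$ is the complex number
\[
\Gamma_z=\frac{\cB(z)}{z\cP'(z)} .
\]
The inequality $\re\Gamma_z>0$ means that, to first order in $\eps>0$, replacing $\cP$ by
$\cP-\eps\cB$ moves the root $z$ out of the unit disc. It expresses that the feedback is negative
at this frequency.

\begin{theo}\label{binary}
Let $N=2$, and suppose that $\cP$ and $\cB$ have no common root. Put $\bar y=-d/\cB(1)$ if
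$\cP(1)=0$, and $\bar y=1/2$ otherwise.
\begin{enumerate}
\item If $\cP$ has a root in the open unit disc, there is no stationary solution.
\item Assume (A1). If $\bar y\notin(0,1)$, or if $\re\Gamma_z<0$ for every unit root $z$, there is
no stationary solution.
\item Assume (A1). If $\bar y\in(0,1)$ and $\re\Gamma_z>0$ for every unit root $z$, then (A3) holds
and a stationary solution exists. If, in addition, no unit root is a root of unity, all the
conclusions of Theorem \ref{main} hold. If, furthermore, some unit root is not an algebraic
integer, then $(Y_t)$ is bilaterally deterministic.
\end{enumerate}
\end{theo}

\begin{proof}
Let $\cP(z)=0$ with $|z|<1$. The process $\xi_t=\sum_iz^{i-1}X^{(i)}_t$ satisfies
$\xi_{t+1}=z^{-1}(\xi_t+\cB(z)Y_t)+d$. Once $|\xi_t|$ exceeds a fixed threshold, it tends to
infinity whatever the observations are. Two words of length $n$ which differ only in their first
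letter lead to values of $\xi_n$ at distance $|z|^{-n}|\cB(z)|$. So the threshold is exceeded with
positive probability from every state. This proves part 1.

Now assume (A1). As coordinates for $u$ we take $u_z=\Lambda\Pi_zx+\mbox{const}$, indexed by all
the unit roots, with $u_{\bar z}=\overline{u_z}$. By \eqref{transfer} and \eqref{residue}, the
constants can be chosen so that
\begin{equation}\label{modes}
u_z(X_{t+1})=\bar z\big(u_z(X_t)-\Gamma_z(Y_t-\bar y)\big).
\end{equation}
For $z\neq1$ this is achieved by a translation, and for $z=1$ it follows from the definition of
$\bar y$. Moreover, $\lambda_t-\sum_zu_z(X_t)$ is an affine function of $s(X_t)$. If $\cP(1)=0$,
then \eqref{modes} and the ergodic theorem show that a stationary solution has $\E Y_0=\bar y$.
So $\bar y\in(0,1)$ is necessary, and we assume it from now on.

For a vector $u=(u_z)$, put
\[
\ell_t(u)=\sum_z\bar z^{\,t}u_z,\qquad
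V(u)=\lim_{n\to\infty}\frac1n\sum_{t=k}^{k+n-1}\max_{y\in\{0,1\}}(y-\bar y)\,\ell_t(u).
\]
The summand is almost periodic in $t$, so the limit exists uniformly in $k$ and does not depend on
$k$. For $u\neq0$, the bounded sequence $\ell_t(u)$ has positive mean square. Hence $V$ satisfies
the requirements of Proposition \ref{fluid}.

Let $v$ be a limit path. Let $r\in(0,1)$ be a point at which $v(r)\neq0$ and both $v$ and
$V\circ v$ are differentiable. Define $h$ by $v_z'(r)=-\Gamma_zh_z$. Consider averages over
$nr\leq t<n(r+\Delta)$ along the approximating trajectories, where first $n\to\infty$ and then
$\Delta\to0$. By \eqref{modes}, $h_z$ is the limiting average of $z^t(y_t-\bar y)$. So
$\langle h,u\rangle=\sum_z\overline{h_z}u_z$ is the limiting average of $(y_t-\bar y)\ell_t(u)$,
and
\[
\langle h,u\rangle\leq V(u)\quad\mbox{for all }u .
\]
Equality holds at $u=v(r)$. Indeed, in the range considered
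$\lambda_t/n=\ell_t(v(r))+O(\Delta)+o(1)$, and an $\eps$-likely trajectory satisfies
$(y_t-\bar y)\lambda_t\geq\max_y(y-\bar y)\lambda_t-\eps n$. Thus the function
$V(v(\cdot))-\langle h,v(\cdot)\rangle$ has a minimum at $r$, which gives
\[
(V\circ v)'(r)=\langle h,v'(r)\rangle=-\sum_z|h_z|^2\re\Gamma_z .
\]
Also $|h|\geq V(v(r))/|v(r)|\geq c$. Proposition \ref{fluid} now yields part 2, and (A3) in part 3.

If no unit root is a root of unity, (A2) holds with $e=1$, and Theorem \ref{main} applies. A number
$z$ which is not an algebraic integer is not a root of any nonzero polynomial with coefficients in
$\{-1,0,1\}$. Then $\sum_{t=0}^{n-1}z^tY_t$ determines $Y_0,\ldots,Y_{n-1}$, and the last assertion
follows from part 3 of Theorem \ref{main}.
\end{proof}

In model \eqref{ex} the unit roots are $e^{\pm i\varphi}$, and
$\Gamma_z=(b_1+b_2z)/(z-\bar z)$ has real part $b_2/2$. If $z+\bar z=1/2$, then $z$ is not an
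algebraic integer. Together with Remark \ref{cyclo}, this proves the statements made in the
introduction.

\begin{Remark}\label{left}
For binary models without a common root, Theorem \ref{binary} and the result of \citet{FT} decide
existence except in three cases: a multiple unit root, a unit root with $\re\Gamma_z=0$, and unit
roots at which $\re\Gamma_z$ has opposite signs. Each of these cases imposes at least two equations
on the parameters. We do not treat them.
\end{Remark}

\begin{Remark}\label{cyclo}
The exclusion of roots of unity cannot be dropped from Theorem \ref{main}. Assume the conditions
for existence in part 3 of Theorem \ref{binary}, and suppose that $\cP$ vanishes at all the
primitive $k$-th roots of unity, for some $k\geq2$. Let $z$ range over these roots. The vectors
$(\Gamma_zz^t)_z$, $t\in\Z$, generate a lattice, which is a copy of the ring of cyclotomic
integers. By \eqref{modes}, the class of $(u_z(X_t))_z$ modulo this lattice evolves
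deterministically. It is $k$-periodic, because $\sum_{t<k}z^t=0$. By (A3) and the
Krylov--Bogolyubov argument, each of these uncountably many finite orbits carries a stationary
solution. This covers the factors $1+z$, $1+z^2$ and $1\pm z+z^2$. For a single conjugate pair of
order $5$, or of order at least $7$, there is no such lattice, and Lemma \ref{dense} fails as well.
We do not know whether the stationary solution is unique in that case.
\end{Remark}

\subsection{Application to multinomial models with one cycle}

Let $N$ be arbitrary. Assume that (A1) holds with exactly two unit roots $z$ and $\bar z$, which
are not roots of unity. By \eqref{residue}, the matrix $\Gamma_z$ has rank at most one. Suppose that
$\Gamma_z=\mathsf a\mathsf b^{T}\neq0$ and that the $N$ complex numbers $\mathsf a^Ty$, $y\in E$,
are distinct. For all but finitely many angles $\theta$, a single category $y(\theta)$ then
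maximizes $\re(e^{i\theta}\mathsf a^Ty)$. Put
\[
\gamma=\frac1{2\pi}\int_0^{2\pi}\re\big(e^{-i\theta}\,\mathsf b^Ty(\theta)\big)\,d\theta .
\]

\begin{cor}\label{multi}
If $\gamma>0$, all the conclusions of Theorem \ref{main} hold. If $\gamma<0$, there is no
stationary solution.
\end{cor}

\begin{proof}
Assumption (A2) holds because $\Gamma_z\neq0$ and $\Gamma_{\bar z}=\overline{\Gamma_z}$. Put the
origin at the fixed point of $G_\0$, and define the coordinate $u\in\C$ by
$\Lambda\Pi_zx=u\,\mathsf a$. Then $u(X_{t+1})=\bar z(u(X_t)-\mathsf b^TY_t)$, and
$\lambda_t-2\re(u(X_t)\mathsf a)$ is affine in $s(X_t)$. Let $v$ be a limit path, and let
$r\in(0,1)$ be a point of differentiability with $v(r)\neq0$. The arguments $\theta_t$ of
$\bar z^{\,t}v(r)$ are equidistributed. For $nr\leq t<n(r+\Delta)$ and large $n$, the approximating
trajectories have $y_t=y(\theta_t)$ unless $\theta_t$ is within $O(\Delta)$ of an exceptional angle.
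The increment of $z^tu(x_t)$ in the direction of $v(r)$ is
$-\re(e^{-i\theta_t}\mathsf b^Ty_t)$. Averaging gives $|v|'(r)=-\gamma$. Apply
Proposition \ref{fluid} with $V(u)=|u|$.
\end{proof}

For $N=2$ and $\mathsf a=1$ we have $\gamma=\re\Gamma_z/\pi$, in agreement with
Theorem \ref{binary}.

\end{document}
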